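# VC dimension of hyperplane arrangement neural networks by counting orthants

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Scott showed that a neural network whose first nonlinear layer consists of threshold units has VC dimension bounded independently of all later layers. Their proof builds a sample compression scheme using convex optimization and then applies a theorem of Littlestone and Warmuth. In this work, we give a short proof of their bound that relies on no cited result. Its only geometric ingredient is a count of the orthants met by an affine subspace, which we prove in one paragraph. We apply this count to the matrix of pre-activations, once to the whole matrix and once to its rows. The binomial theorem then finishes the proof. The argument covers every input dimension, rank and width, and lowers the constant in the bound from 8 to 2.

## 1 Introduction

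Classical bounds on the VC dimension of a neural network grow with the number of weights, so they say little about a network that has more weights than training samples. Wang and Scott (2022) identified a family of networks that escapes this difficulty. A *hyperplane arrangement neural network* (HANN) passes an input in $\mathbb{R}^d$ through $k$ threshold units, whose weight matrix has rank at most $r$, and then applies an arbitrary Boolean function. Their main theorem bounds the VC dimension by $O(k^r+dk\log(2k))$, however many weights are spent on the Boolean function.

Their proof has several stages. The hyperplanes are perturbed and rescaled to have a margin, and then replaced by the solution of a quadratic program. The KKT conditions and Carathéodory's theorem show that a few samples determine this solution. These samples, some side information and one sample per occupied cell form a compression scheme, whose size is bounded using Buck's count of cells. Finally, a theorem of Littlestone and Warmuth (1986) converts the scheme into a VC bound.

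The purpose of this work is to show that one of these ingredients, the count of cells, is enough. On $n$ inputs, the threshold layer produces an $n\times k$ matrix of signs. The same count limits both the number of such matrices and the number of distinct rows in each. Together with the binomial theorem, this gives a *linear* inequality for the size of a shattered set.

Section 4 contains the entire proof, including a proof of the count. As a by-product, Section 5 determines the leading term of the VC dimension for fixed $d\ge r\ge2$ and large $k$.

### 1.1 Related work

**VC dimension of HANNs.** The result reproved here is Theorem 3.6 in the arXiv version of Wang and Scott (2022). Kong et al. (2025) quote it in their study of deep Heaviside networks. We are not aware of another published proof of it.

**Cells of hyperplane arrangements.** The count of cells goes back to Schläfli (1901) and Buck (1943). Proposition 4.2 is this count, and its proof is the classical deletion–restriction induction. We phrase it for affine subspaces and half-open orthants. In this form, rank constraints, degenerate arrangements and points lying on a hyperplane need no separate treatment.

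**Counting labelings.** The closest earlier arguments are bounds on growth functions. Cover (1965) counted the dichotomies of one threshold unit, and Baum and Haussler (1989) multiplied such counts over the units of a network. Goldberg and Jerrum (1995) counted sign patterns in the space of all parameters at once. Multiplying the number of partitions of a sample by the number of ways to label the cells is standard for histogram rules (Lugosi and Nobel, 1996). For classifiers built on arrangements, see Devroye et al. (1996, Chapter 30) and Carpenter et al. (2018, Lemma 23). Our proof draws on these ideas. Remark 4.3 compares it with the proof that one would assemble from them in the usual way.

## 2 Notations

Let $[k]=\{1,\dots,k\}$ and $\mathbb{B}=\{\pm1\}$. Put $\sigma(t)=+1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$. We apply $\sigma$ to each entry of a vector or matrix, and write $\sigma(A)=\{\sigma(z):z\in A\}$ for a set $A$.

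For integers $m,p\ge0$, let
$$\binom{m}{\le p}:=\sum_{i=0}^{p}\binom{m}{i},$$
where $\binom mi=0$ for $i>m$.

## 3 Hyperplane arrangement classifiers

A weight matrix $\mathbf W\in\mathbb{R}^{d\times k}$ and a bias vector $b\in\mathbb{R}^k$ define a threshold layer
$$q_{\mathbf W,b}(x):=\sigma(\mathbf W^\top x+b),\qquad x\in\mathbb{R}^d .$$

**Definition 3.1** (Wang and Scott, 2022). Let $d,r,k$ be positive integers with $r\le\min\{d,k\}$. The class $\mathtt{HAC}(d,r,k)$ consists of all functions $h\circ q_{\mathbf W,b}:\mathbb{R}^d\to\mathbb{B}$, where $\mathrm{rank}(\mathbf W)\le r$, $b\in\mathbb{R}^k$, and $h:\mathbb{B}^k\to\mathbb{B}$ is arbitrary.

A HANN is such a classifier in which $h$ is computed by a neural network.

**Definition 3.2** (VC dimension). A *labeling* of $x_1,\dots,x_n$ by a class $\mathcal C$ is a vector $(f(x_1),\dots,f(x_n))$ with $f\in\mathcal C$. The points are *shattered* if all $2^n$ vectors in $\mathbb{B}^n$ are labelings. The *VC dimension* $\mathtt{VC}(\mathcal C)$ is the supremum of the sizes of shattered sets.

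We can now state the main result.

**Theorem 3.3.** *For all $d,r,k$ as in Definition 3.1,*
$$\mathtt{VC}(\mathtt{HAC}(d,r,k))\le 2\left(k(d+1)\log_2(4k)+\binom{k}{\le r}\right).$$

The proof occupies the next section. We first check that the statement contains the original one.

**Remark 3.4.** The upper bound of Wang and Scott is
$$8\left(k(d+1)+k(d+1)(1+\lceil\log_2k\rceil)+\binom{k}{\le r}\right).$$
Since $\log_2(4k)\le2+\lceil\log_2k\rceil$, the bound in Theorem 3.3 is at most one quarter of theirs for every $d$, $r$ and $k$.

## 4 A count of sign matrices

In this section, we bound the number of labelings of a finite set and deduce Theorem 3.3. Throughout, write
$$w:=k(d+1)\qquad\text{and}\qquad M:=\binom{k}{\le r}.$$
Thus $w$ is the number of entries of $(\mathbf W,b)$.

**Theorem 4.1.** *Any $n$ points in $\mathbb{R}^d$ have at most $2^M\binom{nk}{\le w}$ labelings by $\mathtt{HAC}(d,r,k)$.*

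Both factors come from the following count of orthants.

**Proposition 4.2.** *If $A\subseteq\mathbb{R}^m$ is an affine subspace of dimension at most $p$, then $|\sigma(A)|\le\binom{m}{\le p}$.*

*Proof.* We induct on $m$. If $m=0$ or $p=0$, then $A$ is a point and the claim holds. Otherwise, let $\pi$ delete the last coordinate. Each vector in $\sigma(\pi A)$ extends to one or two vectors in $\sigma(A)$. Let $T$ be the set of those with two extensions. Given $s\in T$, choose $u,v\in A$ with $\sigma(u)=(s,+1)$ and $\sigma(v)=(s,-1)$. The segment from $u$ to $v$ meets $A_0:=\{z\in A:z_m=0\}$. Along this segment the first $m-1$ signs equal $s$, because $[0,\infty)$ and $(-\infty,0)$ are convex. Hence $T\subseteq\sigma(\pi A_0)$. If $T$ is nonempty, then $A_0$ is an affine subspace of $A$ that misses $v$, so $\dim A_0\le p-1$. By induction and Pascal's rule,
$$|\sigma(A)|=|\sigma(\pi A)|+|T|\le\binom{m-1}{\le p}+\binom{m-1}{\le p-1}=\binom{m}{\le p}.\qquad\square$$

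*Proof of Theorem 4.1.* Fix $x_1,\dots,x_n$. Let $Z(\mathbf W,b)$ be the $n\times k$ matrix whose $i$-th row is $(\mathbf W^\top x_i+b)^\top$. The labeling given by $h\circ q_{\mathbf W,b}$ is obtained by applying $h$ to each row of the *sign matrix* $\sigma(Z(\mathbf W,b))$. We use Proposition 4.2 twice.

1. *There are few sign matrices.* The map $(\mathbf W,b)\mapsto Z(\mathbf W,b)$ is linear on $\mathbb{R}^{d\times k}\times\mathbb{R}^k$. Its image is therefore a subspace of $\mathbb{R}^{nk}$ of dimension at most $w$. So there are at most $\binom{nk}{\le w}$ sign matrices.

2. *Each gives few labelings.* If $\mathrm{rank}(\mathbf W)\le r$, then the rows of $Z(\mathbf W,b)$ lie in the affine subspace $\{\mathbf W^\top x+b:x\in\mathbb{R}^d\}$ of $\mathbb{R}^k$, which has dimension at most $r$. So the sign matrix has at most $M$ distinct rows, and it gives at most $2^M$ labelings as $h$ varies. $\square$

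Only the binomial theorem remains to be applied.

*Proof of Theorem 3.3.* Suppose that $n$ points are shattered, and let $0<t\le1$. Since $t^{i-w}\ge1$ for $i\le w$, Theorem 4.1 gives
$$2^n\le 2^M\sum_{i=0}^{w}\binom{nk}{i}t^{i-w}\le 2^M t^{-w}(1+t)^{nk}\le 2^M t^{-w}e^{tnk}.\tag{1}$$
Take $t=1/(4k)$. Then $e^{tnk}=e^{n/4}\le2^{n/2}$, so $2^{n/2}\le2^M(4k)^w$. That is, $n\le2\,(M+w\log_2(4k))$. $\square$

**Remark 4.3.** Sample compression can also be avoided by following the usual growth function method for threshold networks (Baum and Haussler, 1989; Shalev-Shwartz and Ben-David, 2014, Chapter 20). That route still needs the count of cells and step 2 above. In addition, it uses:

- a count of the dichotomies of one halfspace, from Cover's theorem or from the VC dimension of halfspaces and the Sauer–Shelah lemma;
- the product rule for growth functions;
- the estimate $\binom{n}{\le d+1}\le(en/(d+1))^{d+1}$, valid for $n\ge d+1$;
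- a lemma for solving the resulting inequality $n\le M+w\log_2(en/(d+1))$.

Step 1 replaces the first two items by reusing the count of cells. Inequality (1) replaces the last two. Weighting a binomial sum by powers of $t$ is the familiar Chernoff device, and the choice $t=(d+1)/n$ in (1) would reproduce the inequality in the last item. Choosing $t$ independently of $n$ means that $\log n$ never appears.

## 5 Tightness for wide threshold layers

In this section, we show that inequality (1) is accurate enough to identify the leading term of the VC dimension. This is not needed for Theorem 3.3.

**Theorem 5.1.** *Fix $1\le r\le d$. As $k\to\infty$,*
$$\binom{k}{\le r}\le\mathtt{VC}(\mathtt{HAC}(d,r,k))\le\binom{k}{\le r}+O(k\log k).$$
*In particular, if $r\ge2$, then $\mathtt{VC}(\mathtt{HAC}(d,r,k))=(1+o(1))\,k^r/r!$.*

The upper bound takes a smaller $t$ in (1). The lower bound places one point in each cell of an arrangement with $M$ cells. The full proof is in Appendix A.

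## 6 Discussion

We have derived the VC bound for HANNs, with a smaller constant, from one induction and the binomial theorem. The two terms of the bound reflect two ways of reading $\mathbf W^\top x+b$. It is linear in the parameters, which limits the number of sign matrices. It is also affine in the input, which limits the number of distinct rows.

The minimax theorem of Wang and Scott uses compression only through the VC bound, so Theorem 3.3 can be substituted into its proof. Our argument does not construct a sample compression scheme, and theirs remains of independent interest.

## References

E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

R. C. Buck. Partition of space. *American Mathematical Monthly*, 50(9):541–544, 1943.

T. Carpenter, I. Diakonikolas, A. Sidiropoulos, and A. Stewart. Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. arXiv:1802.10575, 2018.

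T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334, 1965.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Unpublished manuscript, 1986.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

L. Schläfli. *Theorie der vielfachen Kontinuität*. Zürcher & Furrer, 1901.

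S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Y. Wang and C. Scott. VC dimension of partially quantized neural networks in the overparametrized regime. In *International Conference on Learning Representations*, 2022. arXiv:2110.02456.

## A Proof of Theorem 5.1

**Lower bound.** To a point $x=(\xi_1,\dots,\xi_d)$, associate the polynomial
$$P_x(z)=z^r+\xi_1z^{r-1}+\dots+\xi_r .$$
The map $x\mapsto(P_x(1),\dots,P_x(k))$ is affine and depends on only $r$ coordinates. It therefore equals $\mathbf W^\top x+b$ for some $\mathbf W$ of rank at most $r$.

For each $J\subseteq[k]$ with $|J|\le r$, choose $x_J$ so that
$$P_{x_J}(z)=z^{r-|J|}\prod_{j\in J}\left(z-j-\tfrac12\right).$$
This polynomial is positive at $k+1$. For $j\in[k]$, its signs at $j$ and $j+1$ differ exactly when $j\in J$. Hence $q_{\mathbf W,b}(x_J)$ determines $J$. The $M$ points $x_J$ thus have distinct sign vectors, and since $h$ is arbitrary, they are shattered.

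**Upper bound.** Let $n=\mathtt{VC}(\mathtt{HAC}(d,r,k))$. The lower bound and Theorem 3.3 give $n\ge1$ and $n=O(k^{r+1})$. Taking $t=1/(nk)$ in (1) yields
$$n\le M+k(d+1)\log_2(nk)+\log_2e=M+O(k\log k).$$
The last assertion of the theorem follows from $M=k^r/r!+O(k^{r-1})$. $\square$
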